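# A SHORT PROOF OF THE SHARP ELLIPSOIDAL ERROR BOUND FOR LSQR AND THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ steps of LSQR have been applied to $\min_x\|Ax-b\|_2$ in exact arithmetic without terminating, and that a positive lower bound on the nonzero singular values of $A\in\mathbb{R}^{m\times n}$ is known. Hallman showed that the minimum-norm solution lies in the intersection of a computable ellipsoid and a half-space, and that no interior point of this region can be ruled out. We give a short proof of both statements. The first follows by applying the singular value bound to a single vector, and the second from an explicit formula for a matrix with the prescribed solution. The second statement requires $m>n$ or $m\ge k+3$. Such a restriction is implicit in the original proof, and we show that it is necessary. We also determine which boundary points can occur and deduce the corresponding results for the conjugate gradient method.

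**Key words.** LSQR, conjugate gradient method, Golub–Kahan process, Gauss–Radau quadrature, error bounds

**AMS subject classifications.** 65F10, 65F20

## 1. Introduction

The method LSQR of Paige and Saunders [12] approximates the minimum-norm solution $x_*=A^\dagger b$ of the problem

$$\min_x\|Ax-b\|_2,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m. \tag{LS}$$

Its $k$th iterate $x_k^Q$ has the smallest residual among all vectors in the Krylov subspace $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$. The same iterates arise when the conjugate gradient (CG) method [8] for a symmetric positive definite system

$$\bar Ax=\bar b \tag{SPD}$$

is applied to the normal equations. To decide when to stop either method, one would like to know where the solution can lie, given what has been computed so far.

Guaranteed answers are available when a bound $0<\tilde\sigma\le\sigma_{\min}(A)$ is known. Golub and Meurant [6] and Meurant and Tichý [9] used Gauss–Radau quadrature to bound the energy norm of the CG error. Estrin, Orban, and Saunders [3] used it to bound the 2-norm of the LSQR error. Hallman [7] then found the best possible bounds. He proved that $x_*$ belongs to an ellipsoid cut by a half-space [7, Thms. 3.4 and 3.6], and that every interior point of this region solves some problem that is consistent with the same information [7, Thm. 3.8].

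The proof in [7] is the only one we know of. It runs the bidiagonalization to termination and compresses the unobserved part with a sweep of plane rotations and a QL factorization. It then compares two shifted $LDL^T$ factorizations and applies a lemma describing the set $\{C^{-1}b: C\succeq I\}$. For sharpness these steps are reversed, and the result is returned to bidiagonal form by further rotations.

### 1.1. Summary of main results

We prove Hallman's theorem using no factorization other than the one LSQR has already computed, and without reference to later iterations.

- For the enclosure (Theorem 3.1), we apply $\|Ay\|_2\ge\tilde\sigma\|y\|_2$ to one vector $y$. The resulting inequality is the one that defines the ellipsoid.
- For sharpness (Theorem 3.4, assuming $m>n$ or $m\ge k+3$), we add two rank-one terms to the observed part of $A$. The singular value bound is verified by completing a square.

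The same arguments settle the boundary points, so we obtain the exact set of possible solutions (Corollary 3.5). The result for CG follows by reduction to (LS) (Theorem 4.1).

The region is Hallman's, as is the plan of proving sharpness by adjoining two left vectors and one right vector to the computed bases. The modified matrix in section 2.3 goes back to Golub [4] and is used in this form in [3, 7]. Making a quadratic form nonnegative by adding a large multiple of a square is the device behind the Finsler–Debreu lemma [2], and our choice of multiple was suggested by the symmetric rank-one update [11, sect. 6.2]. Completing a partly known operator under spectral constraints is also the subject of Kreĭn's extension theory (see [13]) and of the interpolation conditions in [1]. Our proofs do not invoke any of these results.

### 1.2. Organization

Section 2 collects the definitions and standard identities for LSQR. Section 3 proves the enclosure and its sharpness. Section 4 treats CG, and section 5 concludes.

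### 1.3. Notation

Norms are Euclidean and arithmetic is exact. We write $\sigma_{\min}(A)$ for the smallest *nonzero* singular value of $A$, and we fix $0<\tilde\sigma\le\sigma_{\min}(A)$. Thus

$$\|Ay\|\ge\tilde\sigma\|y\|\qquad\text{for all } y\in\operatorname{Range}(A^T). \tag{1.1}$$

The step number $k\ge0$ is also fixed. We therefore shorten the symbols $v_{k+1}$, $h_{k+1}$, $\theta_{k+1}$, $\rho'_{k+1}$, $\phi'_{k+1}$, $\tilde\rho_{k+1}$, $\tilde\phi_{k+1}$ of [7] to $v$, $h$, $\theta$, $\rho'$, $\phi'$, $\tilde\rho$, $\tilde\phi$. When $k=0$, blocks with $k$ rows or columns are empty and $\mathcal K_0=\{0\}$.

## 2. Background

Sections 2.1 and 2.2 restate the derivation of LSQR in [12].

### 2.1. The Golub–Kahan process

The process [5] starts from $\beta_1u_1=b$ and $\alpha_1v_1=A^Tu_1$. Its $j$th step computes

$$\beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\qquad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j,$$

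where the scalars normalize the vectors. We assume throughout that $k$ steps have been completed without termination, meaning that $\alpha_j,\beta_j>0$ for $j\le k+1$. Otherwise LSQR has already found $x_*$.

The matrices $U_j=[u_1,\dots,u_j]$ and $V_j=[v_1,\dots,v_j]$ have orthonormal columns, and $\operatorname{Range}(V_j)=\mathcal K_j\subseteq\operatorname{Range}(A^T)$. Let $L_{k+1}$ be the lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_{k+1}$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and let $B_k$ consist of its first $k$ columns. Then

$$AV_k=U_{k+1}B_k,\qquad U_{k+1}^TA=L_{k+1}V_{k+1}^T. \tag{2.1}$$

### 2.2. QR factorization and the LSQR iterate

LSQR applies an orthogonal matrix $Q_k$ such that

$$Q_kL_{k+1}=\begin{bmatrix}R_k&\theta e_k\\0&\rho'\end{bmatrix},\qquad Q_k(\beta_1e_1)=\begin{bmatrix}f_k\\ \phi'\end{bmatrix},$$

where the first right-hand side is upper bidiagonal with positive diagonal. We have $\phi'\ne0$ because $[\beta_1e_1,\,B_k]$ is nonsingular. The iterate and the next search direction are

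$$x_k^Q=V_kR_k^{-1}f_k,\qquad h=v-\theta V_kR_k^{-1}e_k.$$

Partition $U_{k+1}Q_k^T=[Y,\,q]$, where $q$ is the last column. In this basis (2.1) reads

$$AV_k=YR_k,\qquad Y^TA=[R_k,\ \theta e_k]\,V_{k+1}^T,\qquad q^TA=\rho'v^T. \tag{2.2}$$

Since $b=Yf_k+\phi'q$, the residual $r=b-Ax_k^Q$ satisfies

$$r=\phi'q,\qquad A^Tr=\tau v,\qquad\text{where }\tau:=\rho'\phi'\ne0. \tag{2.3}$$

### 2.3. The Gauss–Radau modification

The bound $\tilde\sigma$ enters through the matrix

$$\widetilde R=\begin{bmatrix}R_k&\theta e_k\\0&\tilde\rho\end{bmatrix},$$

in which $\tilde\rho>0$ is determined by $\sigma_{\min}(\widetilde R)=\tilde\sigma$. (Its existence and uniqueness are checked after Lemma 3.2.) As in [7], we put

$$\tilde\phi=\tau/\tilde\rho,\qquad \tilde x_{k+1}=x_k^Q+(\tilde\phi/\tilde\rho)\,h.$$

## 3. Bounding the error

### 3.1. A decomposition

Because $h-v\in\mathcal K_k$, every $x\in\mathbb{R}^n$ has a unique representation

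$$x=p+\zeta h+w,\qquad p\in\mathcal K_k,\quad \zeta\in\mathbb{R},\quad w\perp\mathcal K_{k+1}. \tag{3.1}$$

By (2.2), the matrix $YY^T$ is the orthogonal projector onto $A\mathcal K_k$, and $Y^TAh=Y^TAw=0$. Hence

$$v^Tx=\zeta,\qquad YY^TAx=Ap,\qquad Ap\perp A(\zeta h+w). \tag{3.2}$$

### 3.2. The ellipsoidal bound

Consider the affine space of points

$$z=x_k^Q+\zeta h+w,\qquad \zeta\in\mathbb{R},\quad w\perp\mathcal K_{k+1}. \tag{3.3}$$

Interiors will always be taken relative to this space. On it we define

$$\delta(z):=\tau\zeta-\tilde\rho^2\zeta^2-\tilde\sigma^2\|w\|^2=\frac{\tilde\phi^2}{4}-\Big(\tilde\rho\zeta-\frac{\tilde\phi}{2}\Big)^2-\tilde\sigma^2\|w\|^2 \tag{3.4}$$

and the sets

$$\mathcal E:=\{z:\delta(z)\ge0\},\qquad \mathcal H:=\{z:\tau\zeta\le\phi'^2\}.$$

The second expression in (3.4) shows that $\mathcal E$ is the ellipsoid $\mathcal E_{k+1}$ of [7, eq. (3.17)]. Its interior is $\{z:\delta(z)>0\}$, and one of its axes joins $x_k^Q$ to $\tilde x_{k+1}$.

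The half-space $\mathcal H$ contains $x_k^Q$, and its boundary passes through the Craig iterate $x_k^Q+(\phi'/\rho')h$. Thus $\mathcal E\cap\mathcal H$ is the region $\mathcal E^{(G)}_{k+1}$ of [7, eq. (3.21)]. The constraint is printed there as $\zeta\le\phi'/\rho'$, which must be reversed when $\phi'<0$. Our form covers both signs.

**Theorem 3.1** (cf. [7, Thms. 3.4 and 3.6]). *Let $0<\tilde\sigma\le\sigma_{\min}(A)$, and suppose that the Golub–Kahan process has completed $k$ steps without termination. Then $x_*\in\mathcal E\cap\mathcal H$. Moreover, $x_*$ is in the interior of $\mathcal E$ unless $x_*=\tilde x_{k+1}$.*

The proof uses the definition of $\tilde\rho$, which we first express in the coordinates (3.1).

**Lemma 3.2.** *For all $p\in\mathcal K_k$ and $\zeta\in\mathbb{R}$,*

$$\tilde\sigma^2\|p+\zeta h\|^2\le\|Ap\|^2+\tilde\rho^2\zeta^2. \tag{3.5}$$

*For each $\zeta$, equality holds for some $p\in\mathcal K_k$.*

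*Proof.* Write $p+\zeta h=V_{k+1}c$, so that the last entry of $c$ is $\zeta$. By (2.2) and (3.2),

$$\widetilde Rc=\begin{bmatrix}Y^TAp\\ \tilde\rho\zeta\end{bmatrix},\qquad \|\widetilde Rc\|^2=\|Ap\|^2+\tilde\rho^2\zeta^2. \tag{3.6}$$

Thus (3.5) is the inequality $\tilde\sigma\|c\|\le\|\widetilde Rc\|$. Equality holds for all multiples of an eigenvector of $\widetilde R^T\widetilde R$ with eigenvalue $\tilde\sigma^2$.

The matrix $\widetilde R^T\widetilde R$ agrees with $L_{k+1}^TL_{k+1}$ off the diagonal, so it is tridiagonal with nonzero off-diagonal entries $\alpha_j\beta_j$. If the last entry of an eigenvector were zero, back substitution would make every entry zero. We may therefore choose a multiple whose last entry is $\zeta$. ∎

Identity (3.6) holds for any value of $\tilde\rho$, and this justifies the definition in section 2.3. The continuous function $\tilde\rho\mapsto\min_{\|c\|=1}\|\widetilde Rc\|$ vanishes at $0$. At $\tilde\rho=\|Ah\|$ it is at least $\tilde\sigma$, since then $\|\widetilde Rc\|=\|AV_{k+1}c\|$. So it takes the value $\tilde\sigma$, and the lemma with $\zeta=1$ determines $\tilde\rho$ uniquely.

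*Proof of Theorem 3.1.* Let $d=x_*-x_k^Q$. Then $Ad$ is the orthogonal projection of $r$ onto $\operatorname{Range}(A)$, so $A^TAd=\tau v$ by (2.3). In particular $Ad\perp A\mathcal K_k$. Since $A$ is injective on $\mathcal K_k$, it follows from (3.2) that $d=\zeta h+w$ with $w\perp\mathcal K_{k+1}$. Furthermore,

$$\tau\zeta=d^TA^TAd=\|Ad\|^2\le\|r\|^2=\phi'^2, \tag{3.7}$$

so $x_*\in\mathcal H$.

Now choose $p$ to give equality in (3.5) for this $\zeta$, and apply (1.1) to $y=p+d\in\operatorname{Range}(A^T)$:

$$\|Ap\|^2+\tau\zeta=\|Ay\|^2\ \ge\ \tilde\sigma^2\|p+\zeta h\|^2+\tilde\sigma^2\|w\|^2=\|Ap\|^2+\tilde\rho^2\zeta^2+\tilde\sigma^2\|w\|^2.$$

Cancelling $\|Ap\|^2$ gives $\delta(x_*)\ge0$, so $x_*\in\mathcal E$.

For the last assertion, suppose that $\delta(x_*)=0$, so that $\|Ay\|=\tilde\sigma\|y\|$. The matrix $A^TA-\tilde\sigma^2I$ is positive semidefinite on its invariant subspace $\operatorname{Range}(A^T)$, and therefore annihilates $y$. Thus $\tilde\sigma^2y=A^TAp+\tau v\in\mathcal K_{k+1}$, which forces $w=0$. As $d\ne0$, the equation $\delta(x_*)=0$ now gives $\zeta=\tau/\tilde\rho^2$, that is, $x_*=\tilde x_{k+1}$. ∎

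### 3.3. Tightness of the bound

We use Hallman's notion of matrices that cannot be told apart [7, Def. 3.7].

**Definition 3.3.** *A matrix $A'\in\mathbb{R}^{m\times n}$ is* indistinguishable *from $A$ if $\sigma_{\min}(A')\ge\tilde\sigma$ and $k$ steps of the Golub–Kahan process on $(A',b)$ produce the same $U_{k+1}$, $V_{k+1}$, and $L_{k+1}$ as on $(A,b)$.*

**Theorem 3.4** (cf. [7, Thm. 3.8]). *In the setting of Theorem 3.1, assume that $m>n$ or $m\ge k+3$. Let $z\in\mathcal H$ be either an interior point of $\mathcal E$ or the point $\tilde x_{k+1}$. Then $z=(A')^\dagger b$ for some $A'$ indistinguishable from $A$. In particular, this holds for every $z$ in the interior of $\mathcal E\cap\mathcal H$.*

*Proof.* Write $d=z-x_k^Q=\zeta h+w$ as in (3.3), and let $\omega=\|w\|$ and $\delta=\delta(z)$. The assumptions on $z$ give $0<\tau\zeta\le\phi'^2$, and hence $\tau/\zeta\ge\tau^2/\phi'^2=\rho'^2$. They also give $\delta\ge0$, with $\delta>0$ if $w\ne0$. Define

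$$A':=U_{k+1}U_{k+1}^TA+\mu\,q_1v^T+\nu\,q_2\Big(w-\frac{\omega^2}{\zeta}v\Big)^T, \tag{3.8}$$

where

$$\mu^2=\frac{\tau}{\zeta}-\rho'^2,\qquad \nu^2=\frac{\tilde\sigma^2}{\omega^2}+\frac{\tilde\sigma^4}{\delta},$$

and $q_1,q_2$ are orthonormal vectors orthogonal to $\operatorname{Range}(U_{k+1})$. If $w=0$, we set $\nu=0$ and do not need $q_2$. There is room for these vectors: we have $n\ge k+1$, and $n\ge k+2$ if $w\ne0$, so the assumption on $m$ gives $m\ge k+2$ and $m\ge k+3$, respectively.

By (2.1), $A'$ vanishes on the orthogonal complement of $\mathcal S:=\mathcal K_{k+1}+\operatorname{Span}\{w\}$. Since $\zeta\ne0$, every $x\in\mathcal S$ can be written as $x=p+sd+tw$ with $p\in\mathcal K_k$ and $s,t\in\mathbb{R}$. Using $U_{k+1}U_{k+1}^T=YY^T+qq^T$ together with (2.2) and (3.2), we find

$$A'x=Ap+s\zeta\,a+t\nu\omega^2q_2,\qquad\text{where } a:=\rho'q+\mu q_1,\quad \|a\|^2=\tau/\zeta. \tag{3.9}$$

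The three terms are mutually orthogonal. We now check three properties.

*The process is unchanged.* From (3.8) we have $A'V_k=AV_k$ and $U_{k+1}^TA'=U_{k+1}^TA$. These are the only products with the matrix that the first $k$ steps use.

*The singular value bound holds.* For $x\in\mathcal S$ as above, $x=(p+s\zeta h)+(s+t)w$. Hence (3.9) and (3.5) give

$$\begin{aligned}\|A'x\|^2-\tilde\sigma^2\|x\|^2&\ge\tau\zeta s^2+\nu^2\omega^4t^2-\tilde\rho^2\zeta^2s^2-\tilde\sigma^2\omega^2(s+t)^2\\&=\delta s^2-2\tilde\sigma^2\omega^2st+(\nu^2\omega^2-\tilde\sigma^2)\,\omega^2t^2.\end{aligned}$$

The last expression equals $\delta s^2$ if $w=0$, and $(\delta s-\tilde\sigma^2\omega^2t)^2/\delta$ otherwise. In both cases it is nonnegative. Therefore the row space of $A'$ is $\mathcal S$, and $\sigma_{\min}(A')\ge\tilde\sigma$.

*The solution is $z$.* By (3.9) and (2.3), $b-A'z=\phi'q-\zeta a$. This vector is orthogonal to $A\mathcal K_k$ and to $q_2$. It is also orthogonal to $a$, since

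$$a^T(\phi'q-\zeta a)=\rho'\phi'-\tau=0.$$

By (3.9) it is thus orthogonal to $\operatorname{Range}(A')$, so $z$ is a least-squares solution. As $z$ lies in the row space $\mathcal S$, it is the one of minimum norm. ∎

The assumption on $m$ is not stated in [7, Thm. 3.8], although the proof there uses $k+3$ orthonormal vectors in $\mathbb{R}^m$. Whenever the assumption fails, some interior point of $\mathcal E\cap\mathcal H$ is unattainable. To see this, note that the interior is nonempty, since it contains $x_k^Q+\epsilon\tau h$ for small $\epsilon>0$. There are two cases.

- If $m=k+1$, then $A=U_{k+1}L_{k+1}V_{k+1}^T$ is determined by the data, and only one solution is possible.
- If $m=k+2\le n$, take an interior point $z$ with $w\ne0$. An indistinguishable $A'$ with $(A')^\dagger b=z$ would contain both $\mathcal K_{k+1}$ and $z$ in its row space, and so would have rank $m$. Then (3.7), applied to $A'$, would be an equality, placing $z$ on the boundary of $\mathcal H$.

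If the number of rows is not regarded as known, the restriction disappears. Appending two zero rows to $A$ and $b$ ensures $m\ge k+3$ and changes none of $x_*$, $\mathcal E$, and $\mathcal H$.

### 3.4. The resulting error bounds

Indistinguishable matrices have the same $\mathcal E$ and $\mathcal H$, and Theorem 3.1 applies to each of them. Together with Theorem 3.4, this identifies all possible solutions.

**Corollary 3.5.** *In the setting of Theorem 3.1, assume that $m>n$ or $m\ge k+3$. As $A'$ ranges over the matrices indistinguishable from $A$,*

$$\{(A')^\dagger b\}=\big(\operatorname{int}\mathcal E\cup\{\tilde x_{k+1}\}\big)\cap\mathcal H.$$

*Consequently, for every $x\in\mathbb{R}^n$,*

$$\sup_{A'}\|x-(A')^\dagger b\|=\max_{z\in\mathcal E\cap\mathcal H}\|x-z\|.$$

The second statement holds because the compact convex set $\mathcal E\cap\mathcal H$ is the closure of its nonempty interior. It says that the error bound [7, eq. (3.24)] cannot be lowered.

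We also recover the explicit bound [7, eq. (3.25)], with no assumption on $m$. Taking $p=0$ in (3.5) gives $\tilde\sigma\|h\|\le\tilde\rho$. Theorem 3.1 and (3.4) then show that the center of $\mathcal E$ satisfies

$$\Big\|\tfrac12\big(x_k^Q+\tilde x_{k+1}\big)-x_*\Big\|\le\frac{|\tilde\phi|}{2\tilde\sigma}. \tag{3.10}$$

## 4. Consequences for the conjugate gradient method

Let $\bar A\succeq\tilde\sigma^2I$ be symmetric, and suppose that $k$ steps of the Lanczos process on $(\bar A,\bar b)$ have been completed without termination. The available data are $\bar b$, the Lanczos vectors $V_{k+1}$, and the product $\bar AV_k$.

Take any pair $(A,b)$ with $A^TA=\bar A$ and $A^Tb=\bar b$. The Golub–Kahan process on this pair generates the same $V_{k+1}$, and $x_k^Q$ equals the CG iterate $x_k^{CG}$ obtained from the starting vector $0$ [12]. By (2.2) and (2.3),

$$\bar AV_k=V_{k+1}[R_k,\ \theta e_k]^TR_k,\qquad \bar b-\bar Ax_k^{CG}=\tau v. \tag{4.1}$$

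Thus $R_k$ is the Cholesky factor of $V_k^T\bar AV_k$, and $\theta$ and $\tau$ are also determined by the Lanczos data. It follows that $\tilde\phi$, $\tilde x_{k+1}$, and $\mathcal E$ do not depend on the choice of $(A,b)$. The half-space $\mathcal H$ does depend on it, and we use this freedom to make that constraint inactive.

**Theorem 4.1** (cf. [7, Thm. 5.1]). *Under the assumptions of this section, let $\bar A'$ range over the symmetric $n\times n$ matrices with $\bar A'\succeq\tilde\sigma^2I$ and $\bar A'V_k=\bar AV_k$. Then*

$$\{(\bar A')^{-1}\bar b\}=\operatorname{int}\mathcal E\cup\{\tilde x_{k+1}\}.$$

*In particular, $x_*=\bar A^{-1}\bar b$ lies in $\mathcal E$ and satisfies* (3.10).

*Proof.* Choose

$$A=\begin{bmatrix}\bar A^{1/2}\\0\end{bmatrix}\in\mathbb{R}^{(n+1)\times n},\qquad b=\begin{bmatrix}\bar A^{-1/2}\bar b\\ \tilde\phi\end{bmatrix}.$$

Theorem 3.1 places $\bar A^{-1}\bar b=A^\dagger b$ in $\operatorname{int}\mathcal E\cup\{\tilde x_{k+1}\}$. The same argument applies to each $\bar A'$, since it has the same Lanczos data.

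Conversely, let $z\in\operatorname{int}\mathcal E\cup\{\tilde x_{k+1}\}$. The last entry of $r$ is $\tilde\phi$, so $\phi'^2\ge\tilde\phi^2$. On $\mathcal E$ we have $|\tilde\rho\zeta|\le|\tilde\phi|$ by (3.4), so $\tau\zeta\le\tilde\phi^2$. Hence $z\in\mathcal H$. Since $m>n$, Theorem 3.4 supplies an indistinguishable $A'$ with $(A')^\dagger b=z$. Put

$$\bar A'=(A')^TA'+\tilde\sigma^2\big(I-(A')^\dagger A'\big)\succeq\tilde\sigma^2I.$$

The second term vanishes on the row space of $A'$, which contains $\mathcal K_k$ and $z$. Because $A'$ and $A$ both satisfy (2.1), we conclude that

$$\bar A'V_k=V_{k+1}L_{k+1}^TB_k=\bar AV_k,\qquad \bar A'z=(A')^Tb=\alpha_1\beta_1v_1=\bar b.\qquad∎$$

To translate into the notation of [7, sect. 5], note that the CG residual is $\tau v$, the next CG search direction is $\tau h$, and $\tilde\gamma_{k+1}=\tilde\rho^{-2}$.

## 5. Conclusions

Both constraints on the LSQR error $d=\zeta h+w$ are bounds on the single quantity $\|Ad\|^2=\tau\zeta$:

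$$\tilde\rho^2\zeta^2+\tilde\sigma^2\|w\|^2\ \le\ \tau\zeta\ \le\ \|r\|^2.$$

The lower bound is the ellipsoid and the upper bound is the half-space. When $m>n$ or $m\ge k+3$, the slack in these two inequalities supplies the coefficients $\nu$ and $\mu$ of the matrix (3.8), which realizes any prescribed interior point. Like the original theorem, these results concern exact arithmetic only.
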